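# Spectral Bernoulli Bounds for General Random Graphs, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butts (2010) places an exponential family random graph between two Bernoulli graphs by taking the extreme values of each edge's changescore. We study how much this construction loses. For any model with full support whose matrix of second-order changescores always has operator norm at most $\varepsilon\le 1/2$, we prove that exact Bernoulli bounds exist within $11\varepsilon$ of the marginal log-odds. The interactions may have any sign and any order. We then construct a homogeneous triadic model on $N$ vertices, with parameter $\theta$. For small $|\theta|$ and large $N$, its changescore bounds have log-odds radius at least $|\theta|\sqrt N$, while the best possible radius is of order $|\theta|$. For weakly coupled, complementation-invariant pairwise models in which each edge interacts with at most $\Delta$ others, we show that the total width of the changescore bounds can be reduced by a factor of at most $O(\sqrt\Delta)$, and that this order is attained. Finally, pairwise models whose interaction matrix has spectral diameter at most $\alpha$ have uniformly bounded radius if $\alpha<4$, but not if $\alpha>4$.

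*Keywords:* random graphs, discrete exponential families, Bernoulli graphs, stochastic domination, spectral independence

## 1 Introduction

A random graph that can be coupled between two Bernoulli graphs inherits bounds on all of its monotone statistics. Butts (2010) obtains such a coupling for exponential family random graphs (ERGs) from the smallest and largest conditional probability of each edge, and uses it to study degeneracy, epidemic potential and model robustness. He notes that the bounds may be uninformative for homogeneous models with strong dependence. It is then natural to ask whether narrow bounds fail to exist in such cases, or whether they exist and the construction misses them.

The conditional probability bound is a special case of the criterion of Holley (1974). Better results are known under additional structure, such as finite-range dependence (Liggett et al., 1997), positive dependence together with symmetry (Liggett and Steif, 2006), or determinantal form (Lyons, 2003; Lyons and Steif, 2003). Dense ERGs with positive interactions are also close to Bernoulli graphs in expected Hamming distance, within each phase (Reinert and Ross, 2019; Winstein, 2026), but those couplings do not give containment. In a separate literature, operator norm conditions have replaced worst-case conditions as criteria for rapid mixing (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022; Anari et al., 2023). We show that conditions of this kind also imply exact Bernoulli bounds. To our knowledge, this has not previously been shown even for the Sherrington–Kirkpatrick model at high temperature.

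Section 2 develops the new bounds. Section 3 pairs them with lower bounds in three settings: a homogeneous triadic model, weakly coupled pairwise models, and pairwise models near a spectral threshold.

### 1.1 Basic Concepts and Notation

We identify a graph on $N$ vertices with its vector $y\in\{0,1\}^n$ of edge indicators, where $n=\binom N2$. Outside Section 3.1, $n$ may be any positive integer. We write $y^{i+}$, $y^{i-}$ and $y^i$ for $y$ with edge $i$ added, removed and toggled, respectively. For a function $f$, put $\partial_if(y)=f(y^{i+})-f(y^{i-})$ and $\nabla f=(\partial_if)_i$. The logistic function is $\sigma(u)=(1+e^{-u})^{-1}$, and logit is its inverse. Euclidean length is $|\cdot|$, operator norm is $\|\cdot\|$, and inequalities between symmetric matrices refer to the positive semidefinite order.

Let $B(p)$ be the Bernoulli graph with edge probabilities $p_i$. We write $Y\preceq Y'$ if $\Pr(Y\in A)\le\Pr(Y'\in A)$ for every increasing event $A$. By Strassen (1965), $B(p)\preceq Y\preceq B(q)$ holds exactly when the three graphs can be coupled so that each is always a subgraph of the next. We then call $(p,q)$ *Bernoulli bounds* for $Y$, with *total width*
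$$w(p,q)=\sum_i(\operatorname{logit}q_i-\operatorname{logit}p_i).$$
Let $m_i=\Pr(Y_i=1)$. The *radius* $r(Y)$ is the least $s\ge0$ for which $p_i=\sigma(\operatorname{logit}m_i-s)$ and $q_i=\sigma(\operatorname{logit}m_i+s)$ are Bernoulli bounds.

### 1.2 Exponential Families and Changescore Bounds

Throughout, $Y$ has full support, so its pmf is $\mu(y)\propto e^{H(y)}$ for a real function $H$. Given the other edges, edge $i$ is present with probability $\sigma(\partial_iH)$. We call $\partial_iH$ its *changescore*. The bounds of Butts (2010) are
$$\Lambda_i=\sigma\big(\min_y\partial_iH(y)\big),\qquad \Psi_i=\sigma\big(\max_y\partial_iH(y)\big).\tag{1}$$
We will instead use the *interaction matrix* $W(y)=(\partial_i\partial_jH(y))_{ij}$, which is symmetric with zero diagonal. A model is *pairwise* if $W$ is constant. In that case (1) has log-odds width $\sum_j|W_{ij}|$ at edge $i$, so it takes no account of cancellation between interactions.

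Our lower bounds use the increasing events $\{S\subseteq Y\}$. Let $\mathbf E_0$ denote expectation under the uniform distribution. If all $m_i=1/2$, any Bernoulli bounds have $p_i\le 1/2\le q_i$. Hence $\log 2p_i\ge\operatorname{logit}p_i$ and $\log 2q_i\le\operatorname{logit}q_i$, and for every edge set $S$,
$$\sum_{i\in S}\operatorname{logit}p_i\ \le\ \log\big(2^{|S|}\Pr(S\subseteq Y)\big)=\log\frac{\mathbf E_0[e^H\mid S\subseteq Y]}{\mathbf E_0e^H}\ \le\ \sum_{i\in S}\operatorname{logit}q_i.\tag{2}$$

## 2 Spectral Bernoulli Bounds for ERGs

We compare $Y$ with a Bernoulli graph one increasing event at a time. Fix such an event $A$, let $F(q)=\Pr(B(q)\in A)$, and denote partial derivatives of $F$ by subscripts. The polynomial $F$ is multilinear, and $F_i\ge0$. Its second derivatives count pairs of edges that are pivotal in series or in parallel (see Grimmett, 1999, Section 2.4). We need this classical formula in matrix form.

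**Lemma 1.** *For $q\in(0,1)^n$ there are positive semidefinite matrices $P^+,P^-$ with*
$$P^+_{ii}=\frac{F_i}{q_i},\qquad P^-_{ii}=\frac{F_i}{1-q_i},\qquad F_{ij}=P^+_{ij}-P^-_{ij}\quad(i\ne j).$$

*Proof.* Let $X\sim B(q)$, and define
$$a_i=\frac{\mathbb I\{X\in A,\ X^{i-}\notin A\}}{q_i},\qquad b_i=\frac{\mathbb I\{X\notin A,\ X^{i+}\in A\}}{1-q_i}.$$
Take $P^+=\mathbf E\,aa^T$ and $P^-=\mathbf E\,bb^T$. The diagonal entries follow from $F_i=\Pr(X^{i+}\in A,\ X^{i-}\notin A)$.

Once all edges other than $i,j$ are fixed, the indicator of $A$ is a constant, a single coordinate, an AND or an OR. Its second difference is $1$ for AND, $-1$ for OR, and $0$ otherwise. These two cases have probabilities $P^+_{ij}$ and $P^-_{ij}$. □

Next, we embed $\mu$ in the family
$$\nu_z(y)\propto\mu(y)\prod_iz_i^{y_i}(1-z_i)^{1-y_i},\qquad z\in[0,1]^n.$$
By full support, $\nu_z$ is well defined and continuous in $z$. Interior values of $z$ give the *tilts* of $\mu$, obtained by adding linear terms to $H$. Call edge $i$ *free* if $0<z_i<1$. For a member of the family, let $m$ be its mean and $\Sigma$ the covariance matrix of its free edges. Let $D$ be the diagonal part of $\Sigma$, with entries $D_i=m_i(1-m_i)$, and put $Q=\Sigma D^{-1}\Sigma$.

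The next lemma is a maximum principle on this family. The linear perturbations in its proof are those used in localization schemes (Chen and Eldan, 2022).

**Lemma 2.** *Let $\omega:(0,1)\to[1,\infty)$. Let $\psi$ be an increasing continuous bijection of $[0,1]$, twice continuously differentiable on $(0,1)$, with $\psi'>0$ and*
$$-\frac{\psi''}{(\psi')^2}>\frac{\omega-1}{\psi}+\frac{1-\omega^{-2}}{1-\psi}\tag{3}$$
*there. Suppose every $\nu_z$ satisfies*
$$\operatorname{diag}\big(D_i/\omega(m_i)\big)\le Q\le\operatorname{diag}\big(D_i\,\omega(m_i)\big).\tag{4}$$
*Then $Y\preceq B(q)$ with $q_i=\psi(\Pr(Y_i=1))$.*

*Proof.* Put $G(m)=F(\psi(m_1),\dots,\psi(m_n))$. It suffices to show that the continuous function $\Phi(z)=\nu_z(A)-G(m)$ is nonpositive. Suppose it has a positive maximum, attained at the measure $\nu$.

Edges that are not free take the same fixed values under $\nu$ and under $B(\psi(m))$. We may therefore restrict $A$, $F$ and $G$ to the free edges. The restricted event is neither empty nor certain, since otherwise $\Phi=0$. Thus some $F_i$ is positive.

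For a free edge $k$ and small $\tau$, the measure $(1+\tau(y_k-m_k))\nu(y)$ belongs to the family. Its probability of $A$ is affine in $\tau$, and its mean is $m+\tau\Sigma_{\cdot k}$. Maximality gives $\Sigma_{\cdot k}^T(\operatorname{Hess}G)\Sigma_{\cdot k}\ge0$. Dividing by $D_k$ and summing over $k$, we obtain
$$0\le\operatorname{tr}(Q\operatorname{Hess}G)=\sum_{i\ne j}F_{ij}\psi_i'\psi_j'Q_{ij}+\sum_iF_i\psi_i''Q_{ii},\tag{5}$$
where a subscript $i$ on $\psi$ or $\omega$ means evaluation at $m_i$.

Let $\tilde P^\pm_{ij}=\psi'_iP^\pm_{ij}\psi'_j$. These matrices are positive semidefinite. Also $Q_{ii}=\sum_k\Sigma_{ik}^2/D_k\ge D_i$, and $Q_{ii}\le\omega_iD_i$ by (4). Pairing (4) with $\tilde P^\pm$ gives
$$\sum_{i\ne j}\tilde P^+_{ij}Q_{ij}\le\sum_i\tilde P^+_{ii}(\omega_iD_i-Q_{ii})\le\sum_i\tilde P^+_{ii}Q_{ii}(\omega_i-1),$$
$$-\sum_{i\ne j}\tilde P^-_{ij}Q_{ij}\le\sum_i\tilde P^-_{ii}(Q_{ii}-D_i/\omega_i)\le\sum_i\tilde P^-_{ii}Q_{ii}(1-\omega_i^{-2}).$$
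By Lemma 1, the right side of (5) is therefore at most
$$\sum_iF_iQ_{ii}\left[\psi_i''+(\psi_i')^2\left(\frac{\omega_i-1}{\psi_i}+\frac{1-\omega_i^{-2}}{1-\psi_i}\right)\right].$$
This is negative by (3), a contradiction. □

Two choices of $\psi$ now give criteria in terms of covariances alone. The hypothesis of part (a) is a two-sided form of spectral independence (Anari et al., 2020).

**Theorem 1.** *Let $Y$ have full support and edge probabilities $m_i$.*

*(a) Suppose $b\ge1$ and every tilt satisfies $b^{-1}D\le\Sigma\le bD$. Let $\psi$ be the quantile function of the $\mathrm{Beta}(b^2,b^{-4})$ distribution. Then $p_i=1-\psi(1-m_i)$ and $q_i=\psi(m_i)$ are Bernoulli bounds.*

*(b) Suppose $\kappa>0$ and every tilt satisfies*
$$D(I+\kappa D)^{-1}\le\Sigma\le D(I+\kappa D).\tag{6}$$
*Then $r(Y)\le4\kappa+\kappa^2/2$.*

*Proof.* Both hypotheses pass to every $\nu_z$ by taking principal submatrices and limits. Both are unchanged when $Y$ is replaced by its complement, so it suffices to prove the upper bounds.

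(a) Since $D^{-1/2}QD^{-1/2}=(D^{-1/2}\Sigma D^{-1/2})^2$, condition (4) holds with $\omega=b^2$. For the quantile function of $\mathrm{Beta}(a,b^{-4})$, the left side of (3) equals $(a-1)/\psi+(1-b^{-4})/(1-\psi)$. Apply Lemma 2 with $a>b^2$, and let $a\downarrow b^2$.

(b) Put $\eta=2\kappa+\kappa^2/4$. By (6) and its inverse, we can write $\Sigma=D+DKD$ and $\Sigma^{-1}=D^{-1}+K'$ with $\|K\|,\|K'\|\le\kappa$. Since $D\le I/4$,
$$Q=D+D(2K+KDK)D\le D+\eta D^2,$$
$$Q^{-1}=D^{-1}+2K'+K'DK'\le D^{-1}+\eta I.$$
So (4) holds with $\omega(m)=1+\eta m(1-m)$. Take
$$\psi(m)=1-(1-m)e^{-2\eta m}.$$
Write $u=1-m$, $t=\eta m$ and $\rho=\omega/(1+2\eta u)\in(0,1)$. Differentiation gives $-(1-\psi)\psi''/(\psi')^2=1-(1+2\eta u)^{-2}$. Consequently (3) is equivalent to
$$\frac{u^2}{1-\rho^2}<\frac{e^{2t}-1+m}{t\,\omega^2}.\tag{7}$$
The left side of (7) is at most
$$\frac{u^2}{1-\rho}=\frac{2u^2}{1+u}+\frac{u}{\eta(1+u)}<u+\frac1{2\eta}.$$
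Since $e^{2t}-1\ge t(1+t)^2$ and $\omega\le1+t$, the right side is at least
$$1+\frac{1}{\eta(1+t)^2}=u+\frac{t+(1+t)^{-2}}{\eta}\ge u+\frac1{2\eta}.$$
The last step uses $t+(1+t)^{-2}\ge\max(t,1-t)$. Thus Lemma 2 applies. Finally, convexity gives $e^{2\eta m}-1\le m(e^{2\eta}-1)$, so $\operatorname{logit}\psi(m)\le\operatorname{logit}m+2\eta$. □

To verify (6) directly from $H$, we need a Poincaré inequality. Anari et al. (2023) proved one for all sufficiently small $\max_y\|W(y)\|$. We give a short proof of the version we need, with explicit constants, by the Bochner method of Boudou et al. (2006).

We will use the following observation twice. If $W$ is symmetric and $\|W\|\le\varepsilon$, then
$$|T_{ij}-W_{ij}|\le e^{|W_{ij}|}-1-|W_{ij}|\ \text{ for all }i,j\quad\Longrightarrow\quad\|T\|\le e^\varepsilon-1.\tag{8}$$
Indeed, $\sum_j|W_{ij}|^k\le\varepsilon^k$ for $k\ge2$, so the absolute row and column sums of $T-W$ are at most $e^\varepsilon-1-\varepsilon$.

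**Lemma 3.** *If $\|W(y)\|\le1/2$ for all $y$, then $\operatorname{Var}f(Y)\le0.3\,\mathbf E|\nabla f(Y)|^2$ for every $f$.*

*Proof.* Let $c_i=\sqrt{\mu(y^i)/\mu(y)}$, $\delta_if=f(y^i)-f(y)$, $u_i=c_i\delta_if$ and $\mathcal Lf=\sum_iu_i$. The generator $\mathcal L$ is irreducible and reversible for $\mu$. Pairing $y$ with $y^i$ gives
$$\mathbf E|u|^2=\mathbf E|\nabla f|^2,\qquad \mathcal E(f):=-\mathbf E[f\mathcal Lf]=\tfrac12\sum_i\mathbf E\,c_i(\delta_if)^2\le\tfrac12\mathbf E|\nabla f|^2.$$

Let $s_i=1-2y_i$. For $i\neq j$, consider the four graphs obtained by varying edges $i$ and $j$. On these, $\mu c_ic_je^{s_is_jW_{ij}/4}$ is constant, being the geometric mean of the four values of $\mu$. The sum of $\delta_if\,\delta_jf$ over them is $(\partial_i\partial_jf)^2$. Hence $\mathbf E[e^{s_is_jW_{ij}/4}u_iu_j]\ge0$, and (8) gives
$$\mathbf E(\mathcal Lf)^2\ge\mathbf E\Big[|u|^2-\sum_{i\ne j}\big(e^{s_is_jW_{ij}/4}-1\big)u_iu_j\Big]\ge(2-e^{1/8})\,\mathbf E|u|^2\ge2(2-e^{1/8})\,\mathcal E(f).$$
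Applied to eigenfunctions, this shows that the spectral gap is at least $2(2-e^{1/8})>5/3$. Therefore $\operatorname{Var}f\le0.6\,\mathcal E(f)\le0.3\,\mathbf E|\nabla f|^2$. □

**Theorem 2.** *Let $Y$ have full support, and suppose $\|W(y)\|\le\varepsilon$ for all $y$, where $0<\varepsilon\le1/2$. Then $r(Y)\le11\varepsilon$.*

*Proof.* Tilting does not change $W$, so it suffices to prove (6) for $\mu$ itself. Put $g=e^\varepsilon-1\le1.3\varepsilon\le0.65$. Let $\pi_i=\sigma(\partial_iH)$, $v_i=\pi_i(1-\pi_i)$ and $T_{ij}=\partial_j\pi_i/v_i$.

Toggling $j$ changes $\partial_iH$ by $\pm W_{ij}$, and $\log\sigma'$ is 1-Lipschitz. It follows that $T$ satisfies the premise of (8), and that $|\partial_jv_i|\le v_i(e^{|W_{ij}|}-1)$. Hence, at every graph,
$$\|T\|\le g,\qquad|\nabla v_i|\le gv_i.$$
Lemma 3 gives $\operatorname{Var}v_i\le0.3g^2\,\mathbf Ev_i^2$. Since $\mathbf Ev_i\le D_i$, we obtain
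$$\mathbf Ev_i^2\le1.15\,D_i^2.\tag{9}$$

Let $C$ be the covariance matrix of $(\pi_i)$. For $i\ne j$, condition first on all edges except $i$, and then on all edges except $j$. This gives
$$\Sigma_{ij}=\operatorname{Cov}(\pi_i,Y_j)=C_{ij}+\mathbf E[\pi_i(Y_j-\pi_j)]=C_{ij}+\mathbf E[v_iT_{ij}v_j].$$
With $V=\operatorname{diag}(v_i)$, this says that $\Sigma-D=C-\operatorname{diag}C+\mathbf E[VTV]$. For any vector $a$, (9) and Lemma 3 yield
$$|a^T\mathbf E[VTV]a|\le1.15g\,|Da|^2,$$
$$0\le a^TCa\le0.3\,\mathbf E|T^TVa|^2\le1.15(0.3g^2)|Da|^2.$$
The second pair of bounds also holds for $\operatorname{diag}C$. Therefore
$$|a^T(\Sigma-D)a|\le1.15g(1+0.3g)|Da|^2\le1.8\,\varepsilon|Da|^2.$$

Take $\kappa=7\varepsilon/3$. Then $\kappa(1-1.8\varepsilon D_i)\ge1.8\varepsilon$, so $1-1.8\varepsilon D_i\ge(1+\kappa D_i)^{-1}$, and (6) follows. Theorem 1 gives $r(Y)\le4\kappa+\kappa^2/2\le11\varepsilon$. □

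The linear terms of $H$ are unrestricted in Theorem 2. Sparse graphs and arbitrary edge covariates are therefore allowed, and the bounds remain within a factor $e^{11\varepsilon}$ of the marginal odds.

## 3 Applications and Lower Bounds

### 3.1 Triadic Balance with Unbounded Changescores

Butts (2010, Section 3.1) prevents runaway density in the edge/triangle model by dividing the triangle count by a multiple of $N$, which keeps its changescore bounded. We now show that bounded changescores are not necessary for narrow Bernoulli bounds, even in a model invariant under all relabelings of the vertices.

Let $X=X(y)$ be the symmetric $N\times N$ matrix with zero diagonal and entries $X_{ab}=(2y_{ab}-1)/\sqrt N$. Call a triad *balanced* if it contains one or three edges. Then $N\operatorname{tr}X^3$ is $6/\sqrt N$ times the excess of balanced over unbalanced triads. We keep this larger scaling, but damp the contribution of large eigenvalues:
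$$t(y)=N\operatorname{tr}\phi(X),\qquad\phi(x)=\frac{x^3}{1+x^2/L^2}.\tag{10}$$

**Theorem 3.** *There are absolute constants $L,\theta_0,C,N_0>0$ such that, for $N\ge N_0$ and $0<|\theta|\le\theta_0$, the model $H=\theta t$ has all edge probabilities equal to $1/2$ and satisfies:*

*(a) $\Lambda_e\le\sigma(-|\theta|\sqrt N)$ and $\Psi_e\ge\sigma(|\theta|\sqrt N)$ for every edge $e$;*

*(b) $r(Y)\le C|\theta|$;*

*(c) $r(Y)\ge|\theta|/2000$.*

*Proof.* We take $L\ge3$, and fix its value in the proof of (c). Toggling all edges at one vertex conjugates $X$ by a diagonal sign matrix, and so preserves $t$. Thus every edge has probability $1/2$.

Let $R=(X-\mathrm iLI)^{-1}$. This matrix is symmetric, and $\|R\|\le1$. Since $\phi(x)=L^2x-L^4x/(L^2+x^2)$ and $\operatorname{tr}X=0$,
$$t=-NL^4\operatorname{Re}\operatorname{tr}R.\tag{11}$$
Below, $u_1,\dots,u_N$ are the coordinate vectors.

(a) On vertices $2,\dots,N$, take the edge signs from a principal submatrix of a Sylvester–Hadamard matrix of order less than $2N$. With its diagonal deleted, this submatrix has norm at most $2\sqrt N$. Give vertex 1 the same neighbors as vertex 2 among $3,\dots,N$. Let $X_\tau$ be the resulting normalized matrix with $(1,2)$ entry $\tau/\sqrt N$, for $|\tau|\le1$. Then $\|X_\tau\|\le3$, and $x^2/2\le\phi'(x)\le3x^2$ on its spectrum.

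Put $u_\pm=(u_1\pm u_2)/\sqrt2$. We have $|X_\tau u_+|^2\ge2(N-2)/N$ and $|X_\tau u_-|^2\le1/N$. For $N\ge10$, therefore,
$$\partial_{\{1,2\}}t=\sqrt N\int_{-1}^1\big(u_+^T\phi'(X_\tau)u_+-u_-^T\phi'(X_\tau)u_-\big)\,d\tau\ge2\sqrt N\Big(1-\frac5N\Big)\ge\sqrt N.$$
Toggling all edges at vertex 1 reverses the sign of this changescore. Homogeneity gives (a).

(b) Let $\zeta=2/\sqrt N$, with $N\ge256$. Toggling $e=\{a,b\}$ adds $\pm\zeta E_e$ to $X$, where $E_e=u_au_b^T+u_bu_a^T$. We use the expansion
$$\operatorname{tr}(X+P-\mathrm iLI)^{-1}=\sum_{k\ge0}(-1)^k\operatorname{tr}[R(PR)^k],\qquad\|P\|<1.\tag{12}$$
The second difference in distinct edges $e,f$ retains exactly the monomials that contain both $E_e$ and $E_f$. Split each $E_e$ and $E_f$ into its two rank-one terms. Order $k$ then contributes $\zeta^k$ times a sum of at most $4^k$ matrices $T$ indexed by $(e,f)$, up to row and column signs.

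The entry of such a $T$ at $e=(a,b)$, $f=(c,d)$ is a product of $k$ entries of $R$ or $R^2$, with indices drawn from $a,b,c,d$ in a fixed pattern. Extend $T$ by the same formula to all ordered pairs in $\{1,\dots,N\}^2$. Returning to a submatrix and deleting its diagonal costs at most a factor of 2 in norm. With $U,V\in\{R,R^2\}$, there are three cases.

- If $k=2$, then $T$ is $U\otimes V$ with rows and columns permuted. So $\|T\|\le1$.
- If $k=3$, one edge, say $f$, occurs only once. The entry is $\gamma_{ab}U_{a'c}V_{b'd}$, where $|\gamma_{ab}|\le1$ and each of $a',b'$ is a specified one of $a,b$. The rows of $T$ are thus rows of $U\otimes V$, each used at most $N$ times and scaled by factors of modulus at most 1. So $\|T\|\le\sqrt N$.
- If $k\ge4$, at least two factors join an endpoint of $e$ to an endpoint of $f$. The modulus of the entry is at most the average of their squared moduli. All absolute row and column sums are then at most $N$. So $\|T\|\le N$.

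By (11), uniformly in $y$,
$$\|W(y)\|\le2|\theta|NL^4\Big[(4\zeta)^2+(4\zeta)^3\sqrt N+N\sum_{k\ge4}(4\zeta)^k\Big]=O(L^4|\theta|).$$
For small $\theta_0$, Theorem 2 gives (b).

(c) Complementation negates $t$, so $\mathbf E_0t=0$ and we may assume $\theta>0$. We estimate the denominator and numerator in (2).

By (12), $|\partial_{\{a,b\}}t|\le L^4(4\sqrt N\,|(R^2)_{ab}|+16)$. Hence $|\nabla t|^2=O(L^8N^2)$. The second derivative of $\log\mathbf E_0e^{\theta t}$ in $\theta$ is the variance of $t$ under the model. Lemma 3 applies at all parameters in $[0,\theta]$, by the proof of (b), and gives
$$\log\mathbf E_0e^{\theta t}=O(L^8\theta^2N^2).\tag{13}$$

For the numerator, choose $M=4^k$ with $N/12<M\le N/3$. Let $\mathsf H_4$ be the Sylvester–Hadamard matrix of order 4, and put
$$A_1=(\mathbf 1\mathbf 1^T-2I_4)^{\otimes k},\qquad A_2=\mathsf H_4^{\otimes k},\qquad A_3=A_1A_2/\sqrt M.$$
The column sums of $\mathsf H_4$ are $4,0,0,0$. It follows that all three matrices have entries $\pm1$, and each has norm $\sqrt M$. On three disjoint sets of $M$ vertices, let $A$ be the symmetric matrix whose $(1,2)$, $(2,3)$ and $(1,3)$ blocks are $A_1,A_2,A_3$. Set its other entries to zero. Then $\|A\|\le2\sqrt N$ and $\operatorname{tr}A^3=6M^{5/2}$.

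Form a random edge set $S$ by including each $e$ independently with probability $(1+A_e)/2$. Then draw a uniform graph containing $S$. Its matrix is
$$X=X'+\frac{\mathbf 1\mathbf 1^T-I}{2\sqrt N},\qquad X'=\frac{A/2+Z}{\sqrt N},$$
where $Z$ is symmetric with zero diagonal, and its entries above the diagonal are independent, centered and bounded by 2. Independence gives
$$\mathbf E\operatorname{tr}X'^3=\tfrac34M^{5/2}N^{-3/2}\ge N/700.$$

A closed walk contributing to $\mathbf E\operatorname{tr}Z^6$ uses each of its edges at least twice, and so visits at most four vertices. Thus $\mathbf E\operatorname{tr}Z^6=O(N^4)$. By Minkowski's and Hölder's inequalities, $\mathbf E\operatorname{tr}|X'|^5\le C_5N$ for an absolute constant $C_5$. Now fix $L\ge3$ with $L^2\ge1400\,C_5$. Since $|\phi(x)-x^3|\le|x|^5/L^2$, we get $\mathbf E\operatorname{tr}\phi(X')\ge N/1400$.

Both $X$ and $X'$ have trace zero, so (11) applies to both. The rank-one part of $X-X'$ changes $\operatorname{tr}R$ by at most 2, and the scalar part changes it by at most $\sqrt N/2$. For large $N$, some set $S$ therefore has $\mathbf E_0[t\mid S\subseteq Y]\ge N^2/2000$. By (2), Jensen's inequality and (13),
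$$\frac{N^2}{2}\,r(Y)\ge\frac{\theta N^2}{2000}-O(\theta^2N^2)\ge\frac{\theta N^2}{4000}$$
once $\theta_0$ is small enough. □

For example, take $\theta=N^{-1/4}$. With probability tending to one, the changescore bounds are then the empty graph and the complete graph. Yet $Y$ can be coupled so that it always lies between homogeneous Bernoulli graphs of densities $1/2\pm O(N^{-1/4})$, and the order of this gap is optimal.

Using exact partial conditional probabilities in the edge-by-edge coupling of Butts (2010) would not recover these homogeneous bounds. In any fixed order, the last edge is drawn from its full conditional. Theorem 3 also shows that the linear dependence on $\varepsilon$ in Theorem 2 cannot be improved.

### 3.2 The Largest Possible Gain for Weakly Coupled Pairwise Models

We next bound the improvement that any method can achieve. Write $x=2y-\mathbf 1$. A pairwise model is invariant under complementation exactly when, up to a constant,
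$$H=\tfrac12x^TJx,\tag{14}$$
where $J=W/4$. All edge probabilities are then $1/2$, and $w(\Lambda,\Psi)=4\sum_{i,j}|J_{ij}|$. Let
$$M(J)=\max_{x,x'\in\{\pm1\}^n}x^TJx'.$$

**Theorem 4.** *In model (14), suppose $\|J\|\le1/6400$. Then all Bernoulli bounds satisfy $w(p,q)\ge M(J)/400$. If each row of $J$ has at most $\Delta\ge1$ nonzero entries, then*
$$w(p,q)\ge\frac{w(\Lambda,\Psi)}{3200\sqrt\Delta}.\tag{15}$$
*Conversely, if $\Delta$ is a power of 2 and $n\ge2\Delta$, some such model with $J\ne0$ has Bernoulli bounds with $w(p,q)\le22\,w(\Lambda,\Psi)/\sqrt\Delta$.*

*Proof.* Write $M=M(J)$ and $w=w(p,q)$, and let $J_i$ be the rows of $J$. Khintchine's inequality gives
$$M\ge\mathbf E_0\sum_i|(Jx)_i|\ge\tfrac12\sum_i|J_i|.\tag{16}$$
Hence $f:=8\sum_i|J_i|^2\le16\|J\|M$.

We first recall a standard decoupling estimate (as in Rudelson and Vershynin, 2013). For a uniformly random index set $T$, the average of $4x_T^TJ_{T,T^c}x_{T^c}$ is $2H$. Apply Jensen's inequality, and replace the signs by Gaussians using $\cosh u\le e^{u^2/2}$. If $s_k$ are the singular values of $J_{T,T^c}$, this gives
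$$\mathbf E_0e^{2H}\le\max_T\prod_k(1-16s_k^2)^{-1/2}\le e^f.\tag{17}$$
The same bound holds for every principal submatrix of $J$. In particular, $0\le\log\mathbf E_0e^H\le f/2$.

Put $b=w+f$ and $\Gamma(S)=\log\mathbf E_0[e^H\mid S\subseteq Y]$. By (2), $|\Gamma(S)|\le b$ for all $S$. From now on, regard $H$ as the quadratic form (14) on $\mathbb R^n$. It is multilinear because $J$ has zero diagonal.

Jensen's inequality gives $H(\mathbf 1_S)\le\Gamma(S)\le b$, so $H\le b$ on $[0,1]^n$. Taking $S$ to be all edges gives $|H(\mathbf 1)|\le b$. The identity
$$H(z)=2H\big(\tfrac{\mathbf 1+z}2\big)+2H\big(\tfrac{\mathbf 1-z}2\big)-H(\mathbf 1)\tag{18}$$
then shows that $H\le5b$ on $[-1,1]^n$.

To bound $H$ from below, fix $S$. Let $h$ equal $J\mathbf 1_S$ outside $S$ and zero on $S$. Let $z_j$ be the point of $[-1,1]$ nearest to $2h_j$, so that $\frac12\log\cosh2h_j\le z_jh_j-z_j^2/4$. By the Cauchy–Schwarz inequality and (17),
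$$-b\le\Gamma(S)\le H(\mathbf 1_S)+z\cdot h-\tfrac14|z|^2+\tfrac12f.$$
On the other hand, $\frac12\mathbf 1_S+z\in[-1,1]^n$, so
$$10b\ge2H\big(\tfrac12\mathbf 1_S+z\big)\ge\tfrac12H(\mathbf 1_S)+z\cdot h-\tfrac14|z|^2.$$
Together these give $H(\mathbf 1_S)\ge-23b$. By multilinearity and (18), $H\ge-93b$ on $[-1,1]^n$.

Since $x^TJx'=2H(\frac{x+x'}2)-2H(\frac{x-x'}2)$, we conclude that
$$M\le196\,b\le200w+3200\|J\|M\le200w+M/2.$$
This proves the first claim. By (16), $w(\Lambda,\Psi)\le4\sqrt\Delta\sum_i|J_i|\le8\sqrt\Delta\,M$, and (15) follows.

For the converse, let $\mathsf H$ be a Hadamard matrix of order $\Delta$, and let $c=1/6400$. On $2\Delta$ of the edges take
$$J=\frac c{\sqrt\Delta}\begin{pmatrix}0&\mathsf H\\ \mathsf H^T&0\end{pmatrix},$$
and leave the other edges independent. Then $w(\Lambda,\Psi)=8c\Delta^{3/2}$. Theorem 2, applied to the $2\Delta$ interacting edges with $\varepsilon=4c$, gives bounds of total width at most $176c\Delta$. □

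If all entries of $J$ have the same sign, then $w(\Lambda,\Psi)=4M(J)$. Under the hypothesis of Theorem 4, the changescore bounds then have optimal total width up to an absolute constant. Within this class, large gains require interactions of both signs.

### 3.3 A Spectral Threshold for Pairwise Models

Finally, we ask how strong the interactions may be before bounds of fixed radius cease to exist. The *spectral diameter* of a pairwise model is $\lambda_{\max}(W)-\lambda_{\min}(W)$. Let $\mathcal R(\alpha)$ be the supremum of $r(Y)$ over all pairwise models of spectral diameter at most $\alpha$, with any number of edges and any linear terms.

**Theorem 5.** *$\mathcal R(\alpha)$ is finite for $0\le\alpha<4$ and infinite for $\alpha>4$.*

*Proof.* For $\alpha<4$, we verify (6) using the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Write $H=h\cdot y+\frac12y^TWy$ and $\alpha'=(\alpha+4)/2$. Since $y_i^2=y_i$, we may add a multiple of $I$ to $W$, and adjust $h$, so that $0<W\le\alpha'I$.

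Let $\xi$ be Gaussian with mean $WY$ and covariance $W$, given $Y$. Conditional on $\xi$, the edges are independent, with probabilities $\pi_i=\sigma(h_i+\xi_i)$. The density of $\xi$ is proportional to
$$e^{-\xi^TW^{-1}\xi/2}\prod_i(1+e^{h_i+\xi_i}).$$
The Hessian of its negative logarithm is at least $I/\gamma$, where $1/\gamma=1/\alpha'-1/4$. For any such density, the Bakry–Émery criterion and Herbst's argument (see Ledoux, 2001, Chapter 5) give
$$\operatorname{Var}f\le\gamma\,\mathbf E|\operatorname{grad}f|^2,\qquad\log\mathbf Ee^f\le\mathbf Ef+\tfrac12\gamma\operatorname{Lip}(f)^2.$$

Put $v_i=\pi_i(1-\pi_i)$. As $\log v_i$ is 1-Lipschitz, the second inequality and Jensen's inequality give $\mathbf Ev_i^2\le e^{2\gamma}(\mathbf Ev_i)^2$. Let $\bar V=\operatorname{diag}(\mathbf Ev_i)$ and $\kappa=\gamma e^{2\gamma}$. Since $\Sigma=\bar V+\operatorname{Cov}(\pi)$, the first inequality gives
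$$\bar V\le\Sigma\le\bar V+\kappa\bar V^2.$$
Taking diagonals shows that $\bar V\le D\le\bar V(I+\kappa D)$, and (6) follows. The argument holds for every $h$, so $\mathcal R(\alpha)\le4\kappa+\kappa^2/2$ by Theorem 1.

For $\alpha>4$, use $k+2$ edge signs $x_1,\dots,x_k,x_a,x_b$, and set
$$H=\tfrac12Z^2+\delta Z(x_a-x_b),\qquad Z=k^{-1/2}\sum_{i\le k}x_i.$$
With its diagonal retained, the matrix $J$ of this quadratic form has nonzero eigenvalues $(1\pm\sqrt{1+8\delta^2})/2$. The spectral diameter of $W$ is therefore at most $4\sqrt{1+8\delta^2}+4/k$. Fix $\delta>0$ so that this is below $\alpha$ for large $k$.

The first $k$ signs have density proportional to $e^{Z^2/2}\cosh^2(\delta Z)$ with respect to the uniform distribution. By the central limit theorem and truncation, the normalizing constant tends to infinity. The unnormalized density is bounded when $Z$ is bounded, so $|Z|\to\infty$ in probability. All edge probabilities are $1/2$, and thus
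$$\sigma(-r(Y))^2\le\Pr(Y_a=Y_b=1)=\mathbf E\frac1{4\cosh^2(\delta Z)}\longrightarrow0.$$
Hence $r(Y)\to\infty$. Adding independent edges makes the number of variables equal to $\binom N2$ without changing the spectral diameter. □

In the Sherrington–Kirkpatrick model, the $J_{ij}$ for $i<j$ are independent centered Gaussians of variance $\beta^2/n$, and the spectral diameter of $W=4J$ tends to $16\beta$. For fixed $0<\beta<1/4$, Theorem 5 gives Bernoulli bounds whose radius depends only on $\beta$. This holds with probability tending to one, simultaneously for all external fields. The changescore bounds have log-odds width of order $\beta\sqrt n$ per variable.

## 4 Conclusion

Extreme changescores can be far from the best Bernoulli bounds, even for homogeneous models. A small interaction norm suffices for narrow bounds, and the triadic model of Section 3.1 gains a factor of at least order $\sqrt N$ in radius, with a matching lower bound on that radius. For the weakly coupled pairwise models of Section 3.2, the largest possible gain in total width is of order $\sqrt\Delta$. For general pairwise models, the spectral criterion cannot be extended past diameter 4.

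The new bounds are centered at the marginal edge probabilities, which must be known or estimated, and their proof does not supply an efficient coupling. We have not settled the case of spectral diameter exactly 4. We also leave open how far the lower bound of Theorem 4 extends to models with linear terms or higher-order interactions.
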